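\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\tl}{\underline{t}}
\newcommand{\tu}{\overline{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Score-based mechanisms, one score at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Perez-Richet and Skreta's (2024) characterization of optimal approval mechanisms when a one-dimensional score can be falsified at a linear or quadratic cost. Adding up incentive constraints along a chain of types bounds the designer's payoff, and a score-based rule that prices each increment of the score separately attains the bound. The argument treats both costs together, uses no envelope theorem or hazard rate condition, and applies to every positive density with negative mean on a bounded interval. It covers all mechanisms, random or not, that never ask a positive type for a score below minus the highest score. This class contains the one over which the original proof optimizes, and we show that the characterization is false if requests are unrestricted. We recover the linear-cost mechanism exactly and correct the quadratic-cost mechanism in three respects. We also give a one-paragraph proof of the score-based principle for separable preferences and deterministic requests.

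\medskip
\noindent\textsc{Keywords:} Mechanism design, Falsification, Costly screening, Demand profile.

\smallskip
\noindent\textsc{JEL classification:} C72; D82.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Approval with manipulable scores}
A lender or a college would like to approve good applicants, but sees only a score that applicants can inflate at a cost. It could interview them and request scores at random, or it could simply post an approval probability for each score. \citet{PS24}, henceforth PS, ask when posting such a \emph{score-based} rule is enough, and which rule to post. Their main result, Propositions 3 and 4 of their paper, describes the optimal approval mechanism under linear and quadratic costs. Their proof rearranges the allocation rule, applies an envelope formula, solves a relaxed program and checks monotonicity. It then treats the boundary conditions separately for each cost.

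We recall the framework in Section~\ref{sec-model}. In Section~\ref{sec-score} we prove their score-based principle, which says that type reports are unnecessary when preferences are separable and score requests are deterministic.

In Section~\ref{sec-opt} we prove the main result by a different route. Consider a small increase in the score. The extra approval probability that rewards it determines a marginal type, and all higher types take the increase. The best marginal type solves a one-variable pricing problem. Solving that problem at each score defines a rule, and a single telescoping sum of incentive constraints shows that no mechanism does better. The marginal type rises with the score automatically, so there is nothing to iron. The full proof of Theorem~\ref{thm-main} consists of Section~\ref{sec-proof} and two short lemmas. It uses no result of PS.

The statements in PS, a paper its authors label preliminary, need repair, so we are explicit about what we prove. PS optimize over requests at or above the true score and assert that this loses nothing. The assertion is false for both costs. We prove optimality in a class that contains theirs: positive types may be asked for any score down to minus the highest score, and other types for any score at all. In that class their linear-cost mechanism is optimal exactly as stated. Their quadratic-cost score schedule is optimal when it is monotone and the upper bound on probabilities is slack, once one constant is corrected. Our theorem also gives the optimum in the remaining cases, where their formula can fail. Appendix~\ref{app-counter} contains the counterexamples.

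\subsection{Related literature}

\paragraph{Literature on costly falsification}
The model, the score-based principle and the shape of the optimal mechanisms are due to PS. The closest precursor is \citet{PS22}. In their optimal tests, good types falsify up to a stringent standard, and bad types are approved just often enough to deter them from following. The linear-cost solution has this form, and that deterrence constraint is the last link of our chain. \citet{LQ26} study linear costs with several agents and a different objective, using optimal control.

\paragraph{Literature on nonlinear pricing}
Pricing each increment separately is the demand-profile method of \citet{GLS84} and \citet{Wilson93}; see \citet{Armstrong16} for a survey. Replacing a lottery by a sure action is also a familiar step \citep{MR84}, which \citet{LQ23} develop for costly signals. We borrow both ideas. Our contribution is to combine them into a direct bound for the approval problem that accounts for random requests and for the cap on probabilities.

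\section{Model}\label{sec-model}

An agent privately knows his type $t\in T$. He submits a score $a\in A$ at a cost that is nonnegative and depends on his type. A designer then takes a decision $x\in X$. Following PS, who build on \citet{Myerson82}, we work with direct mechanisms $(q,\rho)$. After the report $t$, the designer requests a score drawn from $\rho(t)\in\Delta(A)$. If the agent submits the requested score $a$, the decision is drawn from $q(a,t)\in\Delta(X)$. Otherwise the designer takes a null decision, which is worth zero to the agent.

A mechanism is \emph{incentive compatible} if no type gains by misreporting and every type obtains a nonnegative payoff from each request he may receive. A \emph{score-based mechanism} is a map $\bar q:A\to\Delta(X)$, against which the agent chooses a score and makes no report.

\section{Score-based mechanisms}\label{sec-score}

In this section $T$, $A$ and $X$ are finite, and types may have components other than the true score.

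\begin{Ass}[Separability]\label{ass-sep}
The agent's payoff is $\beta(a,t)v(x)-c(a,t)$ and the designer's payoff is $w(a,t)r(x,a)+y(a,t)v(x)+\ell(a,t)$, where $\beta>0$ and $w>0$.
\end{Ass}

\begin{Prop}[Score-based principle; PS, Proposition 2]\label{prop-score}
Under Assumption~\ref{ass-sep}, take an incentive compatible mechanism with deterministic requests $a(t)$. There is a score-based mechanism against which $a(t)$ is optimal for every type $t$. It gives each type the same payoff as before, and gives the designer a weakly higher payoff from each type.
\end{Prop}

The proof, in Appendix~\ref{app-score}, keeps at each score the lottery that the agent likes best and breaks ties for the designer. The tie-breaking idea is that of PS. Making the choice over all reports handles used and unused scores at once.

\section{Screening a persuader: binary decisions}\label{sec-opt}

Now let $T=A=[\tl,\tu]$ with $\tl<0<\tu$. Types have a distribution $F$ with density $f>0$ and negative mean. Approval is worth $1$ to the agent and $t$ to the designer, and rejection is worth $0$ to both. Type $t$ pays $c(a,t)/\gamma$ to submit $a$, where $\gamma>0$ and
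\[
c(a,t)=|a-t|\qquad\text{or}\qquad c(a,t)=(a-t)^2 .
\]
Let $q(a,t)$ be the probability of approval, and let $\E_t$ denote expectation over $a\sim\rho(t)$. Mechanisms are measurable. With $Q(t)=\E_t\,q(a,t)$ and $U(t)=Q(t)-\E_t\,c(a,t)/\gamma$, the constraints are
\begin{align}
U(t)&\ge Q(s)-\E_s\,c(a,t)/\gamma &&\text{for all } s,t, \tag{TT}\label{TT}\\
q(a,t)&\ge c(a,t)/\gamma &&\text{for all $t$ and all $a$ requested from $t$}. \tag{PC}\label{PC}
\end{align}

\paragraph{Designer's objective}
The designer maximizes $W=\int tQ(t)\,dF(t)$ subject to \eqref{TT}, \eqref{PC} and the following restriction.\footnote{One could strengthen \eqref{TT} by letting a misreporting agent walk away after seeing the request. Every mechanism that we construct satisfies the stronger constraint, so our results hold under either version.}

\begin{Ass}[Admissible requests]\label{ass-adm}
No type $t>0$ is asked for a score below $-\tu$.
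\end{Ass}

This holds for the requests $a\in[t,\tu]$ over which PS optimize, and it is vacuous if $\tl\ge-\tu$. Appendix~\ref{app-down} shows that it cannot be dropped.

\paragraph{First best}
If $\gamma\le c(\tu,0)$, approve exactly the scores at or above the positive solution $a$ of $c(a,0)=\gamma$. Nonnegative types are willing to reach this standard and negative types are not, so the designer obtains the first best. From now on, $\gamma>c(\tu,0)$.

\subsection{One argument for both costs}\label{sec-proof}

The value of approving all types above $s$ is
\[
G(s)=\int_s^{\tu}t\,dF(t).
\]
On $[\tl,0]$ this function is continuous and strictly increasing, with $G(\tl)<0<G(0)$. Let $t_0$ be its zero there. Let $\kappa(z,s)$ be the marginal cost to type $s$ of inflating his score at $z$. For $z\ge s$ it equals $1$ under linear cost and $2(z-s)$ under quadratic cost. For $z<s$ we set it to $0$.

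\paragraph{Pricing each score}
Fix a cutoff $\theta\in[t_0,0]$ and put $H(s)=G(s)-G(\theta)$. The constant $G(\theta)\ge0$ will be the shadow price of approval probability. For each score $z\in[\theta,\tu]$, define
\begin{equation}\label{eq-price}
\pi(z)=\max_{\theta\le s\le\min\{z,0\}}\kappa(z,s)H(s),
\end{equation}
and let the \emph{marginal type} $\tau(z)$ be the largest maximizer. For $z<\theta$, set $\pi(z)=0$ and $\tau(z)=z$. In all cases $\tau(z)\le z$. Reward each increment of the score by what it costs the marginal type:
\begin{equation}\label{eq-rule}
q_\theta(a)=\frac1\gamma\int_\theta^{\max\{a,\theta\}}\kappa(z,\tau(z))\,dz,
\qquad p(\theta)=q_\theta(\tu).
\end{equation}

\begin{Lem}[Marginal types]\label{lem-tau}
For each $\theta$, the function $\tau$ is nondecreasing. The function $p$ is continuous on $[t_0,0]$.
\end{Lem}

Since $p(0)=c(\tu,0)/\gamma<1$, we can define
\begin{equation}\label{eq-cutoff}
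t_*=\min\{\theta\in[t_0,0]:p(\theta)\le1\}<0 .
\end{equation}
From here on $\theta=t_*$, $q^*=q_{t_*}$ and $p^*=p(t_*)$. The rule $q^*$ is nondecreasing with values in $[0,1]$. By continuity, either $t_*=t_0$ or $p^*=1$, so
\begin{equation}\label{eq-slack}
p^*G(t_*)=G(t_*).
\end{equation}

\paragraph{Best responses}
Against $q^*$, it is optimal for type $t$ to submit
\begin{equation}\label{eq-score}
a^*(t)=\sup\{z\in A:\tau(z)\le t\}\ \ge\ t .
\end{equation}
Indeed, scores below $t$ are worse than $t$. Above $t$, his payoff is the integral of the slope
\[
\bigl[\kappa(z,\tau(z))\ind\{z\ge t_*\}-\kappa(z,t)\bigr]/\gamma .
\]
For $t<z<a^*(t)$ we have $\tau(z)\le t<z$, which forces $z\ge t_*$, and the slope is nonnegative. For $z>a^*(t)$ we have $t<\tau(z)\le z$, and the slope is nonpositive. Submitting $t$ already yields $q^*(t)\ge0$. Hence $(q^*,a^*)$ satisfies \eqref{TT}, \eqref{PC} and Assumption~\ref{ass-adm}.

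Type $t$ is approved with probability $Q^*(t)=\frac1\gamma\int_{t_*}^{\tu}\kappa(z,\tau(z))\ind\{\tau(z)\le t\}\,dz$. Exchanging the order of integration and using $G=G(t_*)+H$ and \eqref{eq-slack}, the designer obtains
\begin{equation}\label{eq-value}
W^*=\frac1\gamma\int_{t_*}^{\tu}\kappa(z,\tau(z))\,G(\tau(z))\,dz
=G(t_*)+\frac1\gamma\int_A\pi(z)\,dz .
\end{equation}

\paragraph{Implications of truth-telling}
Now take any feasible mechanism. We first replace its lotteries by sure scores.

\begin{Lem}[Sure scores]\label{lem-sure}
Under \eqref{TT}, there are a nondecreasing $m:T\to A$ and a bounded $R\le Q$, with at most countably many discontinuities, such that
\begin{equation}\label{eq-sure}
U(t)\ge R(s)-c(m(s),t)/\gamma\quad\text{for all $s,t$, with equality if $s=t$}.
\end{equation}
\end{Lem}

Let $P=\sup_{t>0}Q(t)\le1$. Assumption~\ref{ass-adm} gives $\E_t\,c(a,0)\le c(\tu,0)$ for $t>0$. Since type $0$ can imitate any positive type,
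\begin{equation}\label{eq-top}
U(0)\ge P-c(\tu,0)/\gamma .
\end{equation}
This is the only use of that assumption.

\paragraph{Adding up the constraints}
Take types $t_*=s_0<s_1<\dots<s_n=0$. Write $a_i=m(s_i)$ and $R_i=R(s_i)$ for $1\le i\le n$, and set $a_{n+1}=\tu$ and $R_{n+1}=P$. By \eqref{eq-sure} for $i<n$, and by \eqref{eq-sure} and \eqref{eq-top} for $i=n$, type $s_i$ weakly prefers $(a_i,R_i)$ to $(a_{i+1},R_{i+1})$. As $a_i\le a_{i+1}$, this gives
\[
\gamma(R_{i+1}-R_i)\le c(a_{i+1},s_i)-c(a_i,s_i)\le\int_{a_i}^{a_{i+1}}\kappa(z,s_i)\,dz .
\]
Multiply by $H(s_i)\ge0$, note that $\kappa(z,s_i)H(s_i)\le\pi(z)$ for every $z$, and sum. Since $H(s_0)=0$ and $\pi\ge0$,
\[
\sum_{i=1}^n\bigl(H(s_i)-H(s_{i-1})\bigr)(P-R_i)
=\sum_{i=1}^nH(s_i)(R_{i+1}-R_i)
\le\frac1\gamma\int_A\pi(z)\,dz .
\]
As the mesh tends to zero, the left side tends to $\int_{t_*}^0(P-R)\,dH$, because $H$ is continuous and $R$ is bounded with at most countably many discontinuities.

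Finally, $Q\le P$ above $0$, $Q\ge R$ on $[t_*,0]$, and $Q\ge0$ below $t_*$. Using $dH=-t\,dF$, we conclude that
\[
W\le P\,G(0)-\int_{t_*}^0R\,dH
=P\,G(t_*)+\int_{t_*}^0(P-R)\,dH
\le G(t_*)+\frac1\gamma\int_A\pi(z)\,dz=W^* .
\]
This proves our main result.

\begin{Thm}[Optimal approval mechanism]\label{thm-main}
Let the cost be linear or quadratic, and let $F$ have a positive density and a negative mean. If $\gamma\le c(\tu,0)$, a threshold rule achieves the first best. Otherwise, the score-based rule $q^*$ defined by \eqref{eq-price}--\eqref{eq-cutoff}, with the scores $a^*$ in \eqref{eq-score}, is optimal among all mechanisms that satisfy \eqref{TT}, \eqref{PC} and Assumption~\ref{ass-adm}. Its value is \eqref{eq-value}. Types below $t_*$ do not falsify and are rejected. Nonnegative types submit $\tu$ and are approved with probability $p^*$.
\end{Thm}

As PS observe, the optimum can be run as a test, without commitment to the decision. A decision maker who shares the designer's preferences and sees only the recommendation will follow it, since $\int tQ^*\,dF=W^*\ge0$ and $\int t(1-Q^*)\,dF<0$.

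It remains to evaluate the formulas for each cost.

\subsection{Linear cost}

Here \eqref{eq-price} maximizes the increasing function $H$, so $\tau(z)=\min\{z,0\}$. Thus $q_\theta(a)=(a-\theta)^+/\gamma$ and $t_*=\max\{t_0,\tu-\gamma\}$. We obtain the mechanism of PS.

\begin{Cor}[PS, Proposition 3]\label{cor-lin}
Let $c(a,t)=|a-t|$ and $\gamma>\tu$. Under Assumption~\ref{ass-adm}, it is optimal to set $p^*=\min\{1,(\tu-t_0)/\gamma\}$ and
\[
\bigl(a^*(t),Q^*(t)\bigr)=
\begin{cases}
(\tu,\ p^*) & \text{if } t\ge0,\\
\bigl(t,\ [\,p^*-(\tu-t)/\gamma\,]^+\bigr) & \text{if } t<0 .
\end{cases}
\]
\end{Cor}

\subsection{Quadratic cost}

Here $\tau(z)$ maximizes $(z-s)H(s)$. This is the problem of a buyer with value $z$ who posts a price $s$ to a supply curve $H$. Its first-order condition is $z=\alpha(s)$, where
\[
\alpha(s)=s-\frac{G(s)-G(t_*)}{s f(s)},\qquad s\in[t_*,0).
\]
Let $\bar\gamma=\gamma\,p(t_0)$. By \eqref{eq-rule}, this number does not depend on $\gamma$.

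\begin{Cor}[PS, Proposition 4, corrected]\label{cor-quad}
Let $c(a,t)=(a-t)^2$ and $\gamma>\tu^{\,2}$. The mechanism of Theorem~\ref{thm-main}, optimal under Assumption~\ref{ass-adm}, has the following properties.
\begin{enumerate}
\item We have $\tu^{\,2}<\bar\gamma<(\tu-t_0)^2$. If $\gamma\le\bar\gamma$, then $p^*=1$. If $\gamma>\bar\gamma$, then $t_*=t_0$ and $p^*=\bar\gamma/\gamma$.
\item The approval probability $Q^*$ is nondecreasing, and for $t\ge t_*$,
\[
Q^*(t)=p^*+\frac1\gamma\Bigl(\tu^{\,2}+a^*(t)^2-2t\,a^*(t)-2\int_t^{\tu}a^*(s)\,ds\Bigr).
\]
\item If $f$ is continuous and $\min\{\alpha,\tu\}$ is nondecreasing, then $a^*=\min\{\alpha,\tu\}$ on $[t_*,0)$. This monotonicity holds whenever $f$ is log-concave.
\end{enumerate}
\end{Cor}

\begin{Rem}[Comparison with the original statement]\label{rem-comp}
When $t_*=t_0$, item 3 is the score schedule of PS. Item 2 is their approval formula, up to a misprinted factor $\tu$ in one integral. There are three differences, illustrated in Appendix~\ref{app-quad}.
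\begin{enumerate}
\item[(a)] Their statement has $(\tu-t_0)^2$ in place of $\bar\gamma$.
\item[(b)] When the cap on probabilities binds, they raise the cutoff but keep the schedule. The schedule must also change, through the term $G(t_*)$.
\item[(c)] They deduce monotonicity of the schedule from a nondecreasing hazard rate, which does not suffice. Formula \eqref{eq-score} gives the optimum for every positive density, including those for which their schedule is not monotone.
\end{enumerate}
\end{Rem}

\paragraph{Uniform distribution}
If $F$ is uniform on $[-2,1]$, then $G(s)=(1-s^2)/6$ and $t_0=-1$. For $z\ge t_*$ and $t\in[t_*,0)$,
\[
\tau(z)=\frac{z-\sqrt{z^2+3t_*^2}}{3},
\qquad
a^*(t)=\min\Bigl\{\frac{3t}{2}-\frac{t_*^2}{2t},\,1\Bigr\}.
\]
Taking the cutoff $-1$ gives $\bar\gamma=\frac23\int_{-1}^1\bigl(2z+\sqrt{z^2+3}\bigr)dz=\frac43+\ln3\approx2.43$.

\appendix

\section{Proof of Proposition~\ref{prop-score}}\label{app-score}

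Let $q(a,t)$ be the null decision when $a\ne a(t)$. Incentive compatibility then says that $(t,a(t))$ is type $t$'s best pair of a report and a score. For each $a$, choose a report $t_a$ that maximizes $\E_{q(a,t)}v(x)$ over $t$, breaking ties in favor of the largest $\E_{q(a,t)}r(x,a)$. Set $\bar q(a)=q(a,t_a)$. Because $\beta>0$, the lottery $\bar q(a)$ is the best that any type could previously obtain with score $a$. So $a(t)$ remains optimal for $t$ and gives him the same payoff. In particular, $t$ is among the tied reports at $a(t)$. His new lottery therefore has the same expected $v$ and a weakly larger expected $r$. Because $w>0$, the designer weakly gains. \qed

\section{Proof of Lemma~\ref{lem-tau}}

Under linear cost, $\tau(z)=\min\{z,0\}$ and $p(\theta)=(\tu-\theta)/\gamma$, so both claims hold.

Under quadratic cost, let $s$ and $s'$ be maximizers in \eqref{eq-price} at scores $z<z'$. If $s>s'$, both are feasible at both scores. Adding the two optimality inequalities then gives $(z'-z)(H(s')-H(s))\ge0$, which is impossible since $H$ is strictly increasing. So $s\le s'$. It follows that $\tau$ is nondecreasing and that the maximizer is unique at all but countably many $z$.

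Let $\theta_n\to\theta$, and fix $z>\theta$ at which the maximizer for $\theta$ is unique. By continuity of $G$, every limit point of the maximizers for $\theta_n$ is a maximizer for $\theta$, so they converge to it. Hence the integrands defining $p(\theta_n)$, extended by zero below $\theta_n$, converge almost everywhere. They are uniformly bounded, so $p(\theta_n)\to p(\theta)$. \qed

\section{Proof of Lemma~\ref{lem-sure}}

Under linear cost, take $m(s)=s$ and $R=U$. Then \eqref{eq-sure} follows from \eqref{TT} and $|a-t|\le|a-s|+|s-t|$.

Under quadratic cost, take $m(s)=\E_s\,a$ and $R(s)=Q(s)-\operatorname{Var}_s(a)/\gamma$. Since $\E_s(a-t)^2=(m(s)-t)^2+\operatorname{Var}_s(a)$, condition \eqref{eq-sure} restates \eqref{TT}. Adding \eqref{eq-sure} for $(s,t)$ and for $(t,s)$ gives $(m(s)-m(t))(s-t)\ge0$.

In both cases \eqref{TT} gives $|U(t)-U(s)|\le\max_a|c(a,t)-c(a,s)|/\gamma$, so $U$ is continuous. Thus $R(t)=U(t)+c(m(t),t)/\gamma$ is bounded and can jump only where the monotone function $m$ does. \qed

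\section{Proof of Corollary~\ref{cor-quad}}

\emph{Item 1.} With cutoff $t_0$ and $z>t_0$, the maximum in \eqref{eq-price} is positive, so $t_0<\tau(z)<z$. Also $\tau(z)\le0$. These inequalities give the bounds on $\bar\gamma=2\int_{t_0}^{\tu}(z-\tau(z))\,dz$. The rest follows from \eqref{eq-cutoff} and the continuity of $p$.

\emph{Item 2.} Both $q^*$ and $a^*$ are nondecreasing. For $t\ge t_*$, \eqref{eq-rule} gives
\[
\gamma\bigl(p^*-Q^*(t)\bigr)=2\int_{a^*(t)}^{\tu}(z-t)\,dz-2\int_{a^*(t)}^{\tu}(\tau(z)-t)\,dz .
\]
The last integral is the area of $\{(s,z):t\le s<\tau(z)\}$, which also equals $\int_t^{\tu}(\tu-a^*(s))\,ds$. Expanding yields the formula.

\emph{Item 3.} The derivative of $(z-s)H(s)$ in $s$ is $|s|f(s)\,(z-\alpha(s))$. Fix $t\in[t_*,0)$. If $z<\min\{\alpha(t),\tu\}$, this derivative is negative on $[t,0)$, so $\tau(z)\le t$. If $\alpha(t)<z\le\tu$, it is positive on $[t_*,s']$ for some $s'\in(t,\min\{z,0\})$, so $\tau(z)>t$. Hence $a^*(t)=\min\{\alpha(t),\tu\}$.

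If $f$ is log-concave, so is $h(s)=|s|f(s)$ on $s<0$. Then
\[
\alpha(s)=s+\int_0^{s-t_*}\frac{h(s-y)}{h(s)}\,dy
\]
is increasing, because the integrand and the range of integration both grow with $s$. \qed

\section{Counterexamples to the original statements}\label{app-counter}

\subsection{Unrestricted downward requests}\label{app-down}

Let $f(t)\propto e^{t/2}$ on $[-L,1]$, which has an increasing hazard rate. Set $\gamma=c(1,-L)$ and let $L\to\infty$. The limiting distribution $F_\infty$ has mean $-1$, and $t_0$ does not depend on $L$ once $L$ is large. The mechanisms of Theorem~\ref{thm-main} and of PS approve with probability at most $c(1,t_0)/\gamma$, so their payoffs tend to zero. The following mechanisms violate Assumption~\ref{ass-adm} and have payoffs with a positive limit.

\paragraph{Linear cost}
Post $\bar q(a)=(1-a)/\gamma$. Type $t$ is indifferent among all scores $a\le t$ and dislikes higher ones. Let nonnegative types submit $-L$ and negative types submit their true scores. The designer's payoff tends to $\int_0^1t\,dF_\infty>0$.

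\paragraph{Quadratic cost}
Fix $\varepsilon\in(0,1)$. After a report $s\ge0$, request $-L$ and approve with probability $\varepsilon$; with the remaining probability, request $s$ and reject. Here approval occurs exactly when $-L$ is requested and submitted. After a report $s<0$, request $(1-\varepsilon)s-\varepsilon L$ and approve with probability $\varepsilon-\varepsilon(1-\varepsilon)(s+L)^2/\gamma$. In either case, type $t$ who reports $s$ and complies obtains
\[
\varepsilon\bigl(1-(t+L)^2/\gamma\bigr)-(1-\varepsilon)(s-t)^2/\gamma .
\]
The first term is nonnegative, so \eqref{TT} and \eqref{PC} hold. The option of walking away cannot raise his payoff above that term either. The designer's payoff tends to $\varepsilon\int_0^1t\,dF_\infty+\varepsilon^2\int_{-\infty}^0t\,dF_\infty$, which is positive for small $\varepsilon$.

\subsection{The three differences in Remark~\ref{rem-comp}}\label{app-quad}

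\paragraph{(a) The constant}
For the uniform distribution on $[-2,1]$ and $\gamma>4$, the statement in PS has $p^*=4/\gamma$. Their approval formula then leaves type $t_0$ the payoff $(4-\bar\gamma)/\gamma>0$. Types just below $t_0$ receive zero and would imitate him.

\paragraph{(b) The binding cap}
Keep this distribution and let $\gamma=16/9$. The boundary condition of PS gives the cutoff $-1/3$, where their schedule already equals $1$. Their mechanism thus approves exactly the top score and yields $G(-1/3)$. In ours, $p^*=1$, so $\gamma=2\int_{t_*}^1(z-\tau(z))\,dz<(1-t_*)^2$ and $t_*<-1/3$. Since $\pi>0$ on $(t_*,-1/3)$,
\[
W^*>G(t_*)+\frac1\gamma\int_{-1/3}^1 2\bigl(z+\tfrac13\bigr)H\bigl(-\tfrac13\bigr)\,dz=G\bigl(-\tfrac13\bigr).
\]

\paragraph{(c) The hazard rate}
On $[-2,1]$, let $f$ be proportional to $1$ below $-3/4$ and to $2$ above it. The mean is negative and $t_0<-3/4$. The hazard rate is nondecreasing because $f$ is. For large $\gamma$, the schedule $t-G(t)/(tf(t))$ of PS falls from $-1/6$ to $-11/24$ at $t=-3/4$. This violates \eqref{TT}, which requires the expected score to be nondecreasing by the proof of Lemma~\ref{lem-sure}. The fall persists under close smooth nondecreasing approximations of $f$.

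\begin{thebibliography}{99}

\bibitem[Armstrong(2016)]{Armstrong16}
Armstrong, M. (2016): ``Nonlinear Pricing,'' \emph{Annual Review of Economics}, 8, 583--614.

\bibitem[Goldman, Leland and Sibley(1984)]{GLS84}
Goldman, M.~B., H.~E. Leland, and D.~S. Sibley (1984): ``Optimal Nonuniform Prices,'' \emph{Review of Economic Studies}, 51, 305--319.

\bibitem[Li and Qiu(2023)]{LQ23}
Li, Y. and X. Qiu (2023): ``Mechanism Design under Costly Signaling: the Value of Non-Coordination,'' arXiv:2302.09168, revised version.

\bibitem[Li and Qiu(2026)]{LQ26}
Li, Y. and X. Qiu (2026): ``Allocating Resources under Strategic Misrepresentation,'' arXiv:2603.04173.

\bibitem[Maskin and Riley(1984)]{MR84}
Maskin, E. and J. Riley (1984): ``Monopoly with Incomplete Information,'' \emph{RAND Journal of Economics}, 15, 171--196.

\bibitem[Myerson(1982)]{Myerson82}
Myerson, R.~B. (1982): ``Optimal Coordination Mechanisms in Generalized Principal--Agent Problems,'' \emph{Journal of Mathematical Economics}, 10, 67--81.

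\bibitem[Perez-Richet and Skreta(2022)]{PS22}
Perez-Richet, E. and V. Skreta (2022): ``Test Design under Falsification,'' \emph{Econometrica}, 90, 1109--1142.

\bibitem[Perez-Richet and Skreta(2024)]{PS24}
Perez-Richet, E. and V. Skreta (2024): ``Score-based Mechanisms,'' arXiv:2403.08031, version of March 2024.

\bibitem[Wilson(1993)]{Wilson93}
Wilson, R.~B. (1993): \emph{Nonlinear Pricing}, Oxford University Press.

\end{thebibliography}

\end{document}
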